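# How Short Can a List of Submodels Be? Screening Best Subsets by Their Residual Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best subsets program applied to $M$ variables returns one submodel of each dimension. It is usual to discard most of them by looking at the curve of residual sums of squares. Criteria such as $C_p$ and BIC keep one submodel. Breiman [1992] proposed keeping the "rss-extreme" ones, and asked how much this loses.

We find the order of the unavoidable loss in the Gaussian linear model with a full rank design and known variance $\sigma^2$. A rule sees the design and the RSS curve, and keeps at most $K$ submodels. Its loss is the smallest model error on its list minus the smallest in the whole sequence. For large $M$ and $1\le K\le M/(\log M)^4$, the minimax expected loss on the worst design is of exact order
$$\sigma^2\min\{M,\;M^{5/4}K^{-1/2}\}.$$
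Thus a loss of $o(M\sigma^2)$ can be guaranteed if and only if $K/\sqrt M\to\infty$. A simple list attains the rate. The rss-extreme submodels, even when all are kept, can lose order $M\sigma^2$. The lower bounds use highly collinear designs built for the purpose.

Key Words: best subsets, dimensionality selection, rss-extreme submodels, minimax lower bound.

## 1. INTRODUCTION

Most ways of choosing the dimension of a best subsets regression use only the residual sums of squares of the competing submodels. This is true of $C_p$, AIC, BIC and adjusted $R^2$. It remains true when a penalty on dimension is tailored to the design, or is calibrated from the shape of the RSS curve.

Breiman [1992] made two points about such methods. First, he argued that they select poorly because they do not reuse the data. Second, he found the RSS curve useful as a screen. In his simulations of backwards deletion, about five of 41 submodels lay on the relevant part of its lower convex envelope, and confining the little bootstrap to these did no harm.

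The two points are the ends of one question. How many submodels must a screen based on the RSS curve let through, if a nearly best one is to survive? We answer this question for best subsets, in the worst case over designs and coefficients.

### 1.1 Earlier work

For a nested sequence fixed in advance, $C_p$ is asymptotically as good as the best member under mild conditions (Li [1987], Kneip [1994]). For selection among all subsets, heavier penalties come within a logarithmic factor of the best *fixed* subset, and that factor cannot be avoided (Foster and George [1994], Birgé and Massart [2001]). Arlot [2019] surveys penalties calibrated from the RSS curve. Our benchmark is the best member of the *data selected* sequence, which already pays for the search. Lower bounds against a fixed subset do not apply to it.

The closest negative result we know is due to Arlot [2010], who also discusses rss-extreme submodels. He shows that, for heteroscedastic histogram regression, every penalty depending on dimension loses a constant factor. There the sequence itself misses the best model. Here the noise is homoscedastic, the desired submodel is in the sequence, and the difficulty is to locate it.

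Tian [2020] and Oliveira, Lei and Tibshirani [2021] study error estimates related to the little bootstrap. These refit on perturbed data, so they are outside the class of rules considered here. We know of no earlier bounds on the loss as a function of list length.

### 1.2 Notation and statement of the problem

Let $y=X\beta^*+\varepsilon$, where $X$ is $N\times M$ of rank $M$ and $\varepsilon\sim N(0,\sigma^2I)$. Let $\zeta_J$ be the subset of size $J$ with the smallest residual sum of squares, with ties broken by a fixed ordering. Write $\hat\mu_J$ for its least squares fit, $\mu^*=X\beta^*$, and
$$\mathrm{RSS}(J)=\|y-\hat\mu_J\|^2,\qquad \mathrm{ME}(J)=\|\hat\mu_J-\mu^*\|^2 .$$
The dimension $J$ is *rss-extreme* if it minimizes $\mathrm{RSS}(J)+\alpha J$ for some $\alpha\ge0$.

**Definition 1.1.** *A $K$-list rule is a measurable, possibly randomized, map from $(\mathrm{RSS}(0),\dots,\mathrm{RSS}(M))$ to a nonempty set $\Lambda$ of at most $K$ dimensions. It may depend on $X$ and $\sigma$. Its loss is*
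$$\mathrm{Loss}(\Lambda)=\min_{J\in\Lambda}\mathrm{ME}(J)-\min_{0\le J\le M}\mathrm{ME}(J).$$

The rule is not told which variables make up $\zeta_J$. The loss credits it with a perfect choice from its list, so no second stage can recover what has been lost. Put
$$R(M,K)=\sup_X\ \inf_{\text{rules}}\ \sup_{\beta^*}\ E\,\mathrm{Loss}(\Lambda)/\sigma^2 .$$
All results hold for each $N\ge M$. From now on $\sigma=1$.

### 1.3 Outline and results

Section 2 gives an elementary example in which the rss-extreme submodels miss the best one. Section 3 introduces the level list and bounds its loss. Section 4 states the matching lower bound. Together they give absolute constants $c,C>0$ such that, for all large $M$ and $1\le K\le M/(\log M)^4$,
$$c\min\{M,M^{5/4}K^{-1/2}\}\le R(M,K)\le C\min\{M,M^{5/4}K^{-1/2}\}.\tag{1.1}$$
Section 5 constructs the design for the lower bound, and Section 6 gives conclusions. The longer verifications are in the technical appendix.

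## 2. RSS-EXTREME SUBMODELS CAN MISS THE BEST ONE

Let $e_0,\dots,e_M$ be orthonormal. Take $x_1=e_1$ and $x_m=(e_0+e_m)/\sqrt2$ for $2\le m\le M$. Let $\beta_1^{*2}=1.5\log M$, with all other coefficients zero. The following statements hold with probability tending to one.

The first variable reduces the RSS by $(1.5+o(1))\log M$. Any other single variable reduces it by at most $(1+o(1))\log M$. So $\zeta_1=\{1\}$ and $\mathrm{ME}(1)=(\varepsilon,e_1)^2$.

Now take the indices $m,m'\ge2$ with the largest and smallest values of $(\varepsilon,e_m)$. The span of $x_m,x_{m'}$ contains $e_m-e_{m'}$, so this pair reduces the RSS by at least $(4+o(1))\log M$. That is more than twice the first reduction, and therefore $J=1$ is not rss-extreme.

For $J\ge2$, at least $(2.5+o(1))\log M$ of the reduction is fitted noise, which counts fully in the ME. Also $\mathrm{ME}(0)=1.5\log M$. Thus every rss-extreme submodel has ME at least $1.5\log M$, while the best ME is bounded in probability.

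The loss here is large as a ratio but small next to $M$. Section 4 shows that it can be of order $M$.

## 3. THE LEVEL LIST

**Definition 3.1.** *For $K\ge2$ put $\Delta=18M/(K-1)$. The level list consists of the dimensions*
$$I_i=\min\{J:\ \mathrm{RSS}(J)-\mathrm{RSS}(M)\le i\Delta\},\qquad i=0,\dots,K-1.$$

Taking the smallest model within a tolerance recalls the one standard error rule of Breiman, Friedman, Olshen and Stone [1984].

**Theorem 3.2.** *For every full rank $X$, every $\beta^*$ and every $K\ge2$, the level list satisfies*
$$E\,\mathrm{Loss}\le 42\,M^{5/4}K^{-1/2}+4 .$$

*Proof.* Project onto the column space of $X$. We may then assume $N=M$ and $\mathrm{RSS}(M)=0$. Fix $\lambda=1+h$ with $0<h\le1$. Let $\hat\mu_J^\lambda$ be the best subset fit to $\mu^*+\lambda\varepsilon$, and put $O(\lambda)=\min_J\|\hat\mu^\lambda_J-\mu^*\|^2$. The full model shows that $O(\lambda)\le\lambda^2\|\varepsilon\|^2$.

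Take $I\le J$, and set $U=\hat\mu_I-\mu^*$ and $V=\hat\mu_J^\lambda-\mu^*$. Both fits use at most $J$ variables. Optimality at the two noise levels gives
$$\|V\|^2-2\lambda(\varepsilon,V)\le\|U\|^2-2\lambda(\varepsilon,U),$$
$$\|U\|^2-2(\varepsilon,U)\le\|V\|^2-2(\varepsilon,V)+\mathrm{RSS}(I)-\mathrm{RSS}(J).$$
Add $\lambda$ times the second line to the first. The inner products cancel, leaving
$$\mathrm{ME}(I)\le\|V\|^2+\frac2h\,[\mathrm{RSS}(I)-\mathrm{RSS}(J)].\tag{3.1}$$

Let $J$ attain $O(\lambda)$. Then $\mathrm{RSS}(J)\le\|\varepsilon-V\|^2\le9\|\varepsilon\|^2$. If $\|\varepsilon\|^2\le2M$, the list therefore contains some $I\le J$ with $\mathrm{RSS}(I)-\mathrm{RSS}(J)\le\Delta$. Otherwise we use $\mathrm{ME}(I_0)=\|\varepsilon\|^2$, noting that
$$E\big[\|\varepsilon\|^2;\ \|\varepsilon\|^2>2M\big]\le 2E(\|\varepsilon\|^2-M)^2/M=4 .$$
Hence
$$E\,\mathrm{Loss}\le EO(\lambda)-EO(1)+2\Delta/h+4 .$$

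To compare noise levels we differentiate the normal density, a device also used by Oliveira, Lei and Tibshirani [2021]. For $1\le\lambda\le2$, the Cauchy–Schwarz inequality gives
$$\frac{d}{d\lambda}EO(\lambda)=\lambda^{-1}E\big[O(\lambda)(\|\varepsilon\|^2-M)\big]\le5M^{3/2}.$$
So $E\,\mathrm{Loss}\le5hM^{3/2}+2\Delta/h+4$. Take $h=\Delta^{1/2}M^{-3/4}$ and use $\Delta\le36M/K$. If this $h$ exceeds 1, the claimed bound exceeds $M=E\,\mathrm{ME}(I_0)$ and is trivial. ∎

Keeping only the full model loses at most $M$ on average. This completes the upper half of (1.1).

Stepwise methods give nested sequences, and for these a short list suffices.

**Proposition 3.3.** *If best subsets is replaced by any data selected nested sequence ending in the full model, the level list satisfies $E\,\mathrm{Loss}\le48MK^{-1/2}+4$.*

*Proof.* Project as before and let $J$ minimize the ME. Then $\mathrm{ME}(J)\le\|\varepsilon\|^2$ and $\mathrm{RSS}(J)\le4\|\varepsilon\|^2$. If $\|\varepsilon\|^2\le2M$, choose $I\le J$ as above. Nesting gives
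$$\|\hat\mu_I-\hat\mu_J\|^2=\mathrm{RSS}(I)-\mathrm{RSS}(J)\le\Delta .$$
So the loss is at most $\Delta+2\Delta^{1/2}\|\varepsilon\|$. The remaining event contributes at most 4 to the expectation. ∎

## 4. CAN ANY LIST DO BETTER?

The two bounds of Section 3 differ by a factor $M^{1/4}$. For best subsets this factor cannot be removed.

**Theorem 4.1.** *There are absolute constants $c>0$ and $M_0$ with the following property. For $N\ge M\ge M_0$ and $1\le K\le M/(\log M)^4$, there are a full rank design $X$ and a prior on $\beta^*$ under which every $K$-list rule has*
$$P\Big(\mathrm{Loss}\ge c\min\{M,\,M^{5/4}K^{-1/2}\}\Big)\ge c .$$

**Theorem 4.2.** *There are absolute constants $c>0$ and $M_0$ such that, for $N\ge M\ge M_0$, some full rank $X$ and some $\beta^*$ make the list of all rss-extreme dimensions lose at least $cM$ with probability at least $c$.*

The case $K=1$ of Theorem 4.1 covers all the criteria named at the start of Section 1. Theorem 4.2 covers every minimizer of $\mathrm{RSS}(J)+\alpha J$, however $\alpha\ge0$ is chosen from the data.

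Here is the idea, with $n$ of order $M$. We arrange $L$ degrees of overfitting whose model errors are about $n/L$ apart. Two neighboring degrees will have residual sums of squares within $\delta\approx\sqrt n/L^2$ of each other. We also arrange $Q$ consecutive dimensions over which the RSS falls by order $\delta$ per step, so that $Q$ is of order $n/\delta$.

At one of these dimensions the coefficients tip the fit toward the lesser overfitting. At all the others they tip it toward the greater. Random variation of order $\delta$ conceals the exceptional dimension in the RSS curve. A list much shorter than $Q$ will usually miss it, and lose order $n/L$, which is order $n^{5/4}Q^{-1/2}$.

The remaining dimensions also need care. They must have larger ME, and their RSS values must not give the exceptional dimension away.

## 5. THE CONSTRUCTION

It suffices to take $N=M$. Appending zero rows to $X$ adds the same independent $\chi^2$ variable to every RSS, and a randomized rule could generate this for itself.

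### 5.1 From equations to designs

Encoding discrete constraints in sparse linear systems is familiar from hardness proofs (Natarajan [1995], Amaldi and Kann [1998]). We need a version that also keeps track of the noise.

Consider $M$ affine equations $\ell_i(\theta)=0$ in $\theta\in\mathbb R^p$, with repetitions allowed. Assume that their linear parts have rank $p$ and that they have no common solution. Put $q=M-p$.

For a set $E$ of equations, let $F_E$ be its solution set. Let $r(E)$ be $|E|$ minus the rank of its linear parts. Each equation will become a regression variable, and omitting the variable will impose the equation.

**Lemma 5.1.** *There are invertible $M\times M$ matrices $X_\eta$ and vectors $m_\eta\in\{0\}^p\times\mathbb R^q$, for $\eta>0$, such that*
$$X_\eta\,\ell(\theta)=m_\eta+(\theta,0)\quad\text{for all }\theta.\tag{5.1}$$
*Let $\mathcal A_\eta(E)$ be the span of the columns outside $E$, translated by $-m_\eta$. As $\eta\to0$, this affine space converges to $F_E\times\{0\}^{r(E)}\times\mathbb R^{q-r(E)}$ if $F_E\neq\emptyset$. If $F_E=\emptyset$, its distance from the origin tends to infinity.*

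*Proof.* See the technical appendix.

Take $\beta^*=\ell(\theta^*)$. Then $y=m_\eta+(Y,\varepsilon')$, where $Y\sim N(\theta^*,I_p)$ and $\varepsilon'\sim N(0,I_q)$ are independent. Let $\theta_E$ be the projection of $Y$ on $F_E$, and put $T(r)=\sum_{i\le r}\varepsilon_i'^2$. The subset omitting $E$ has the limiting values
$$\mathrm{RSS}_0(E)=\|Y-\theta_E\|^2+T(r(E)),$$
$$\mathrm{ME}_0(E)=\|\theta_E-\theta^*\|^2+T(q)-T(r(E)).\tag{5.2}$$
Both are infinite if $F_E=\emptyset$. Convergence is uniform for bounded $(Y,\varepsilon',\theta^*)$.

### 5.2 The equations

Let $C_1$ be a large absolute constant, and $C_2$ an integer large relative to $C_1$. Put $c_0=\sqrt{2/\pi}$ and
$$n=\Big\lfloor \frac M{20C_2}\Big\rfloor,\quad d=C_2n,\quad Q=\max\{20K,\lceil\sqrt n\rceil\},\quad \delta=\frac n{100Q},\quad L=\lceil n^{1/4}\delta^{-1/2}\rceil .$$
For large $M$ we have $20d\le M\le21d$, $\ \log M\ll\delta\le\sqrt n/100$, and $10\le L\le n^{1/4}$. For $1\le k\le Q$ and $0\le j\le L$, define
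$$a_k=\frac{k\sqrt n}{2Q},\qquad b_k=\sqrt{n-k-a_k^2},$$
$$a'_j=\sqrt n\Big(c_0+\frac j{2L}\Big),\qquad b'_j=\sqrt{n\Big(1-\frac{j^2}{4L^2}\Big)}.$$

Let $\Gamma_1=M^2$ and $\Gamma_2=M^6$. The number $\Gamma_3$ is taken sufficiently large given $M$, and $\Gamma_4$ sufficiently large given $\Gamma_3$. The value of $\eta$ is chosen last.

All unknowns are real. They are $t$, $v$, some unknowns called *bits*, and others called *plain*. The Euclidean coordinates of $\theta$ are
$$\Gamma_2(1-t),\qquad \sqrt{C_1n}\,(1-v),\qquad n^{-2}h\ \text{ for each bit }h,\qquad\text{the plain unknowns.}$$

An equation of *weight* $w$ is repeated $w$ times, and the default weight is 1. A *pair*, written $A\mid B$, is two equations, both included in the system. Groups 1–5 are displayed for $t=1$. **In the actual system, each constant term in these five groups is multiplied by $t$.**

**Group 1 (arithmetic).** Take a NAND circuit whose inputs are the binary digits of integers $k$ and $j$. It checks that $1\le k\le Q$ and $0\le j\le L$. It outputs in binary the integer $\kappa=2k-(j\bmod2)$, and numbers $a,b,a',b'$ within $n^{-3}$ of $a_k,b_k,a'_j,b'_j$. Ordinary multiplication and bisection do this with $O(\log^3n)$ gates.

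Give each wire a bit, so that $\kappa,a,b,a',b'$ are linear combinations of bits. For a gate with inputs $h_1,h_2$ and output $h_3$, introduce another bit $h_4$ and the equation
$$h_1+h_2+2h_3=2+h_4 .$$
On values in $\{0,1\}$ this enforces the gate.

Give weight $Q+3$ to each of the following: the gate equations, the equation that the check succeeds, both members of the pair $h=0\mid h=1$ for each bit, and the equations $x_0=b$ and $x_0'=b'$ in two plain unknowns.

Finally, for the digit $h$ of $k$ with place value $2^m$, add the unpaired equation $h=0$ with weight $2^m$.

**Group 2 (signs).** For $1\le i\le n$, take a bit $h_i$, a plain unknown $x_i$, and the pairs
$$h_i=0\mid h_i=1,\qquad x_i=\frac a{\sqrt n}+\Gamma_3h_i\ \Big|\ x_i=-\frac a{\sqrt n}+\Gamma_3(1-h_i).$$
Repeat this with $h_i',x_i',a'$.

**Group 3 (hidden coordinates).** For $1\le i\le2n$, take a plain unknown $s_i$ and the pair
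$$s_i=\Gamma_4v\ \mid\ s_i=\Gamma_4v+\sqrt\delta+\Gamma_3(\kappa-i).$$

**Group 4 (switch).** Take the pair $v=0\mid v=1$, with weights $2d$ and $2d+2n-Q$ respectively.

**Group 5 (overfitting at large dimensions).** For $1\le i\le d$, take a plain unknown $o_i$ and the pair
$$o_i=0\ \mid\ o_i=1+\Gamma_3(1-v).$$

**Group 6 (small dimensions).** Take the equation $t=1$, and $z_i=\Gamma_1(1-t)$ for plain unknowns $z_1,\dots,z_D$.

Group 1 has total weight $O(Q\log^3n)=o(n)$. Groups 1–5 together have weight $6d+14n+o(n)\le7d$. Choose $D$ to make the total exactly $M$. The system has rank $p$ and no common solution, so Lemma 5.1 applies.

Let $J_0$ be the total weight of the second members of all pairs. Then $J_0<D$. The dimensions of interest are $J_0+1,\dots,J_0+Q$.

### 5.3 The coefficients

Choose $k^*$ uniformly from $\{2,\dots,Q\}$. Put $\pi(k^*)=0$, and $\pi(k)=1$ for the other $k\le Q$. Call the coordinate $s_{2k-\pi(k)}$ *active* for $k$.

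The active coordinates of $\theta^*/\sqrt\delta$ are independent. They are uniform on $[3,5]$ for $k=k^*$, and uniform on $[2,6]$ otherwise. All other coordinates of $\theta^*$ are zero, so $\|\theta^*\|^2\le n$.

Write $Y_s$ for the $s$-coordinates of $Y$, and $\sqrt\delta\,u_k$ for the one active for $k$. Call the rest of $(Y,\varepsilon')$ the *public data* $\omega$. It is independent of $(k^*,Y_s)$.

Let $\xi,\xi'$ be the $x_0,x_0'$ coordinates of $Y$, and put
$$Z=n^{-1/2}\sum_{i=1}^n|Y_{x_i}|,\qquad \psi=n^{-1/2}\sum_{i=1}^n|Y_{x_i'}|-c_0\sqrt n .$$

Let $\Omega_1$ be the event that all of the following hold.

- Each of the $M$ noise coordinates has square at most $3\log M$.
- The squared norm of the noise is at most $2M$ in all, and at most $7n$ on the coordinates introduced in groups 1–3.
- $|T(r)-r|\le M^{0.6}$ for all $r$, and $|Z-c_0\sqrt n|\le\log n$.
- $\sum_i(2Y_{o_i}-1)_+\ge d/3$.

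The normal tail bound and the inequalities of Chebyshev and Kolmogorov give $P(\Omega_1)\to1$. For the last item, note that $E(2Y_{o_i}-1)_+>0.39$.

Let $\Omega_2$ be the event that $1\le\xi'\le2$ and
$$\frac{2L\psi}{\sqrt{\psi^2+\xi'^2}}\in[j_0+0.4,\ j_0+0.6]\quad\text{for some even } j_0\in[0,L-1].\tag{5.3}$$
Given $\xi'$, this places $\psi$ in a union of between $L/2$ and $L$ disjoint intervals in $[0,2]$, each of length at least $0.1/L$. Since $L=o(\sqrt n)$, the Berry–Esseen theorem bounds $P(\Omega_2)$ below by a positive absolute constant. The event $\Omega_2$ depends only on $\omega$. Put $\Omega=\Omega_1\cap\Omega_2$.

**Proposition 5.2.** *For $M$ large and then $\eta$ small, the following hold on $\Omega$.*

*(a) For every $J\ne J_0+k^*$, $\ \mathrm{ME}(J)\ge\mathrm{ME}(J_0+k^*)+n/(2L)$.*

*(b) For $J\le J_0$, $\mathrm{RSS}(J)-\|Y_s\|^2$ is a function of $\omega$ alone. For $J>J_0+Q$, $\mathrm{RSS}(J)$ is a function of $\omega$ alone.*

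*(c) There are functions $P_{k,0},P_{k,1}$ of $\omega$, with $|P_{k,0}-P_{k,1}|\le\delta$, such that*
$$\mathrm{RSS}(J_0+k)\to\|Y_s\|^2-\delta(2u_k-1)+P_{k,\pi(k)}\qquad(1\le k\le Q)$$
*as $\eta\to0$. Almost surely, this convergence holds in $C^1$ on a neighborhood of $(Y,\varepsilon')$.*

*(d) The dimension $J_0+k^*$ is not rss-extreme.*

*Proof.* See the technical appendix.

### 5.4 Why the best dimension cannot be found

*Proof of Theorem 4.2.* Use the construction with $K=1$. Then $Q=\lceil\sqrt n\rceil$ and $L\le11$. Apply (a) and (d), with any fixed $\beta^*$ in the support of the prior. ∎

*Proof of Theorem 4.1.* By (b), on $\Omega$ the whole RSS curve is a fixed function of
$$\Phi_\eta=\big(\omega,\ \|Y_s\|^2,\ \mathrm{RSS}(J_0+1),\dots,\mathrm{RSS}(J_0+Q)\big).$$
So it is enough to consider lists computed from $\Phi_\eta$.

Given $k^*$, define $\Phi_0$ by substituting the limits in (c). Its derivative with respect to the data is almost surely surjective on $\Omega$. Indeed, $\omega$ and the $u_k$ vary freely, and an inactive coordinate of $Y_s$ varies $\|Y_s\|^2$. By (c) and Lemma A.2, the law of $\Phi_\eta$ restricted to $\Omega$ converges in total variation to that of $\Phi_0$. We may therefore replace $\Phi_\eta$ by $\Phi_0$, at a cost in probability that tends to zero with $\eta$, uniformly over rules.

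Fix $\omega\in\Omega_2$ with $|P_{k,0}-P_{k,1}|\le\delta$ for all $k$. Observing $\Phi_0$ is equivalent to observing
$$\tilde u_k=u_k+\frac{P_{k,1}-P_{k,\pi(k)}}{2\delta}\quad(1\le k\le Q),\qquad S=\|Y_s\|^2-\delta\sum_k\tilde u_k^2 .$$
The passage from $\Phi_0$ to $(\tilde u,S)$ does not use $k^*$.

We have $\tilde u_k=u_k$ except at $k^*$, where the shift is at most $1/2$. Also $S$ is a $\chi^2_{2n-Q}$ variable independent of $u$, plus $\delta(u_{k^*}^2-\tilde u_{k^*}^2)$. The last term has mean absolute value at most $5\delta$. The $\chi^2$ density is unimodal and bounded by $n^{-1/2}$. So deleting that term changes the joint law by at most $5\delta/\sqrt n\le0.05$ in total variation.

Now let $P_0$ be the law under which $S$ is $\chi^2_{2n-Q}$, each $\tilde u_k$ is a uniform $[2,6]$ variable plus $N(0,1/\delta)$ noise, and all these variables are independent. A uniform density on $[3,5]$, shifted by at most $1/2$, is at most twice the uniform density on $[2,6]$. Hence, whatever $k^*$ is, the modified law of $(\tilde u,S)$ is at most $2P_0$. It follows that
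$$P(J_0+k^*\in\Lambda\mid\omega)\le0.05+\frac2{Q-1}\sum_{k=2}^QP_0(J_0+k\in\Lambda)\le0.05+\frac{2K}{Q-1}<0.2 .$$

For large $M$ and small $\eta$, every rule therefore satisfies
$$P(\Omega,\ J_0+k^*\notin\Lambda)\ge P(\Omega_2)/2 .$$
On this event, (a) gives
$$\mathrm{Loss}\ge \frac n{2L}\ge\frac{n^{5/4}}{40\sqrt Q}\ge c\min\{M,M^{5/4}K^{-1/2}\}.\qquad∎$$

## 6. Conclusions

Breiman's objection to selection without data reuse holds, in the worst case, for every criterion computed from the best subsets RSS curve. Such a criterion can lose a fixed fraction of the full model error, even if it knows the design and may name $\sqrt M$ candidates. Beyond that length the loss falls as $K^{-1/2}$, and the level list is optimal up to a constant throughout the range of (1.1).

For nested sequences, a list of bounded length already makes the expected loss a small fraction of $M\sigma^2$. The success of short lists with backwards deletion is thus no guide to their worst case behavior with best subsets.

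We have not shown that the rate in Proposition 3.3 is sharp. The rate for best subsets on well conditioned designs also remains open, as does the rate for rules that are told which variables were selected.

## Technical Appendix

### Proof of Lemma 5.1

Write $\ell(\theta)=A\theta+\ell(0)$. Since $\ell(0)$ is not in the range of $A$, there is a $p\times M$ matrix $G$ with $GA=I$ and $G\ell(0)=0$. Let $H$ be a $q\times M$ matrix whose kernel is the range of $A$.

Let $\mathbb R^\zeta$ denote the vectors supported on $\zeta$. Multiply $H$ on the left by a generic invertible matrix. Then each of the finitely many spaces $H\mathbb R^\zeta$, of dimension $g$ say, projects isomorphically onto the last $g$ coordinates. Put
$$X_\eta=\begin{pmatrix}G\\ \mathrm{diag}(\eta^{-1},\dots,\eta^{-q})H\end{pmatrix},\qquad m_\eta=X_\eta\ell(0).$$
This matrix is invertible and satisfies (5.1).

Let $\zeta$ be the complement of $E$. If $F_E=\emptyset$, the affine space $H(\mathbb R^\zeta-\ell(0))$ misses the origin. So the distance of $\mathcal A_\eta(E)$ from the origin diverges.

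If $F_E\ne\emptyset$, then $\mathcal A_\eta(E)$ contains $F_E\times\{0\}$, and
$$\dim H\mathbb R^\zeta=|\zeta|-\dim F_E=q-r(E).$$
For each $i>r(E)$, choose $\gamma_i\in\mathbb R^\zeta$ so that $H\gamma_i-e_i$ is supported on the first $r(E)$ coordinates. Then $\eta^iX_\eta\gamma_i\to(0,e_i)$. These vectors supply all the remaining directions of $\mathcal A_\eta(E)$. ∎

### Counting violated equations

Call $\theta$ *tame* if $\|\theta\|\le2\Gamma_2$ and $|t|\ge\Gamma_2^{-2}$. At a tame point we divide the unknowns of groups 1–5 by $t$, so that these equations take their displayed form. The divided unknowns are bounded in terms of $M$ alone. If $\|\theta\|\le M$, then $|1-t|\le M^{-5}$ and $\theta$ is tame.

The *deficit* of a group is the weight of its violated equations minus the weight of the second members of its pairs. Thus $\theta$ violates $J_0+\mathrm{def}(\theta)$ equations, where $\mathrm{def}$ is the total deficit.

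Say that the circuit is *respected* if all its bits are 0 or 1 and all unpaired equations of weight $Q+3$ listed for it hold. A *fault* is a pair in group 2, 3 or 5 with neither member satisfied, or a violated equation of group 6.

For $\Gamma_3$ and $\Gamma_4$ large, the following hold at every tame point.

(i) No pair in groups 1, 2 or 4 has both members satisfied. For the $x_i$ pairs, this would force $2x_i=\Gamma_3$.

(ii) A pair in group 3 is doubly satisfied only if $\kappa-i=-\sqrt\delta/\Gamma_3$. This happens for at most one $i$, and for none if $\kappa$ is an integer.

(iii) A pair in group 5 is doubly satisfied only if $v\notin\{0,1\}$.

(iv) If some equation of group 3 holds, then $|v|\le1/2$. If $|v|\le1/2$, no second member in group 5 holds.

(v) Group 1 has deficit $k\ge1$ if the circuit is respected, and at least $Q+3$ otherwise.

**Lemma A.1.** *A tame point has $\mathrm{def}\ge1$. If $\mathrm{def}\le Q$, then $v=0$, the circuit is respected, and $\mathrm{def}$ equals $k$ plus the number of faults.*

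*Proof.* If $v\notin\{0,1\}$, groups 1, 3, 4 and 5 have deficits at least $1,-1,2d$ and $-d$, so the total exceeds $Q$. If $v=1$, groups 3 and 4 contribute $2n-(2n-Q)=Q$, and group 1 contributes at least 1. If $v=0$ and the circuit is not respected, the total is at least $Q+2$. In the remaining case no pair is doubly satisfied, and the formula follows. ∎

A *standard point* is a tame point with $v=0$, the circuit respected, and no faults. It has $t=1$, $o=0$, $z=0$ and
$$x_i=\pm a/\sqrt n,\qquad x_i'=\pm a'/\sqrt n,\qquad s_\kappa\in\{0,\sqrt\delta\},\qquad s_i=0\ \ (i\ne\kappa).$$
Every choice of $k$, $j$, the signs and $s_\kappa$ occurs. The point satisfies exactly $M-J_0-k$ equations, and these have rank $p$.

### Proof of Proposition 5.2

Work on $\Omega$. Call $E$ *nearly best* for $J$ if $|E|=M-J$ and $\mathrm{RSS}_0(E)$ is within 1 of its minimum over such sets. Steps 1–3 show that this minimum is finite for $J\ge1$.

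The data are bounded on $\Omega$. Hence, for small $\eta$, the complement of $\zeta_J$ is nearly best for each $J\ge1$, and its RSS and ME are within 1 of their limits. Below, $C$ denotes absolute constants not depending on $C_1$ or $C_2$.

**Step 1: $J=J_0+k$, with $1\le k\le Q$.**

Minimize $\|Y-\theta\|^2$ over standard points with given $k$ and $j$. Rounding and the bit coordinates contribute $o(1)$. Apart from this and a term free of $(k,j)$, the minimum is
$$-F(k)-f(j)-g(k,j),$$
where
$$F(k)=2a_kZ+2b_k\xi+k,\qquad g(k,j)=\big(2\sqrt\delta\,Y_{s_\kappa}-\delta\big)_+,$$
$$f(j)=2\sqrt n\,\sqrt{\psi^2+\xi'^2}\,\cos(\phi_j-\phi).$$
Here $\phi_j=\arcsin(j/2L)$ and $\phi=\arcsin\big(\psi/\sqrt{\psi^2+\xi'^2}\big)$.

By (5.3), $|\phi_j-\phi|\le0.35/L$ for $j\in\{j_0,j_0+1\}$, and $|\phi_j-\phi|\ge0.7/L$ for all other $j$. Also $1\le\sqrt{\psi^2+\xi'^2}\le2.31$ and $0.8\delta\le\sqrt n/L^2\le\delta$. Therefore
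$$|f(j_0)-f(j_0+1)|\le0.3\delta,\tag{A1}$$
and every other value of $f$ is at least $\delta/4$ below both.

Since $\delta\gg\log M$, we have $g(k,j)=0$ when $s_\kappa$ is inactive. When it is active,
$$g(k,j)=\delta(2u_k-1)\in[2.9\delta,\,11.1\delta].$$
Let $V_k$ be the minimum of $\|Y-\theta\|^2$ over standard points with index $k$. Every such point within 1 of $V_k$ thus has $s_\kappa=\sqrt\delta$ and
$$j=j_0+\pi(k).\tag{A2}$$
Moreover $F(k)-F(k-1)=(100c_0+o(1))\delta\in[79\delta,81\delta]$. So for $k'<k$,
$$69\delta(k-k')\le V_{k'}-V_k\le91\delta(k-k').\tag{A3}$$

Now let $E$ be nearly best. We have $r(E)\ge r_k:=M-J_0-k-p$, with equality for the equations of a standard point. Hence $\|Y-\theta_E\|^2\le V_k+1=O(M)$, and $\|\theta_E\|\le M$. Since $\mathrm{def}(\theta_E)\le k$, Lemma A.1 shows that $\theta_E$ has an index $k'\le k$ and at most $k-k'$ faults.

Repair $\theta_E$ to a standard point of index $k'$. Set $t=1$, and reset the one or two coordinates involved in each fault, using 0 for an $s$-coordinate. Each fault costs at most $38\delta$ in squared distance to $Y$. The other coordinates move by $O(M^{-3})$. Thus
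$$\|Y-\theta_E\|^2\ge V_{k'}-38\delta(k-k')-o(1).$$
By (A3), this forces $k'=k$. So $\theta_E$ is standard, and $E$ is exactly the set of equations it satisfies.

Define $P_{k,\pi}$ as $T(r_k)$ plus the least squared distance from $Y$, omitting the $s$-coordinates, to a standard point with index $k$ and $j\equiv\pi\pmod2$. Then (A1) and (A2) give the formula and the bound in (c).

Distinct standard points are almost surely at different distances from $Y$. So the limiting best subset is unique, and it stays best on a neighborhood of the data for all small $\eta$. Its RSS is a quadratic polynomial in the data, with converging coefficients. This proves (c).

Next, $a_k^2+b_k^2=n-k$ and $a_j'^2+b_j'^2=n(1+c_0^2+c_0j/L)$. So (5.2) gives
$$\mathrm{ME}_0(E)=C_1n+(n-k)+n\Big(1+c_0^2+\frac{c_0j}L\Big)+\|\theta^*\|^2+T(q)-r_k+O(M^{0.6}).$$
The sum $k+r_k$ is constant, and $n/L\ge n^{3/4}$. With (A2), this proves (a) within the present range of $J$.

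The $2d$ copies of $v=0$ give $r_k\ge2d-1$. For later use we record that
$$\mathrm{ME}_0(E)\le T(q)-2d+(C_1+5)n.\tag{A4}$$

**Step 2: $J\le J_0$.**

For $J=0$, (b) is immediate, and the ME diverges as $\eta\to0$. Let $J\ge1$.

Let $\theta^0$ be the point with $t=0$, all unknowns of groups 1–5 equal to zero, and all $z_i=\Gamma_1$. It violates only the equation $t=1$. Call a subset *elementary* if it consists of that equation and $J-1$ of the $z$-equations. With $Y_t$ the coordinate of $Y$ belonging to $t$, its limiting RSS is
$$(\Gamma_2-Y_t)^2+(D-J+1)\Gamma_1^2+o(\Gamma_1^2).\tag{A5}$$

If $E$ is nearly best, it follows that $\|\theta_E\|\le2\Gamma_2$. But $\mathrm{def}(\theta_E)\le0$, so $\theta_E$ is not tame. Hence $|t|<\Gamma_2^{-2}$, and $E$ does not contain $t=1$.

If the complement of $E$ were not elementary, $E$ would contain at least $D-J+2$ of the $z$-equations. Its limiting RSS would then exceed (A5) by at least $(1-o(1))\Gamma_1^2$. So $\zeta_J$ is elementary. Its ME is at least $\Gamma_2^2/2$, which proves (a) in this range.

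By (5.1), the column belonging to $t=1$ is a multiple of $m_\eta+(\theta^0,0)$. The column of each $z$-equation is a multiple of the corresponding coordinate vector. All these columns vanish on the $s$-coordinates. So the minimum RSS over elementary subsets is exactly $\|Y_s\|^2$ plus a function of $\omega$. This is the first half of (b).

**Step 3: $J>J_0+Q$.**

Consider the point with $t=v=1$, $s=Y_s$, $z=0$ and $o_i=1\{Y_{o_i}>1/2\}$, and with groups 1 and 2 as in some standard point of index 1. Its deficit is $Q+1$. Let $E_1$ be the set of $M-J_0-Q-1$ equations it satisfies.

Let $Y_w$ collect the $o$- and $z$-coordinates of $Y$. Since $r(E_1)\le2d+Cn$, the last condition in $\Omega_1$ gives
$$\mathrm{RSS}_0(E_1)\le\|Y_w\|^2+2d-d/3+Cn.\tag{A6}$$
Dropping equations cannot increase $\mathrm{RSS}_0$. So every nearly best $E$ in this range obeys the same bound, and $\|\theta_E\|\le M$.

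*The model error is large.* The group 6 equations in $E$, together with one member of each group 5 pair represented in $E$, have independent linear parts. Groups 1–3 have weight at most $Cn$. By (iii), $E$ cannot contain both a group 4 equation and a full group 5 pair. It follows that $r(E)\le2d+Cn$.

Let $w$ collect the $o$- and $z$-coordinates of $\theta_E$. From (A6) and $\|Y_w\|^2\le2M$,
$$2\sqrt{2M}\,\|w\|+(2d-r(E))\ge d/3-Cn\ge d/4 .$$
So either $2d-r(E)\ge d/8$, or $\|w\|^2\ge d/11000$. In both cases
$$\mathrm{ME}_0(E)\ge T(q)-2d+d/11000-Cn .$$
For $C_2$ large relative to $C_1$, this exceeds (A4) by at least $n$. The proof of (a) is complete.

*The set $E$ contains no equation of group 3.* Suppose that it does. By (iv), the $v$-coordinate contributes at least $C_1n/5$ to $\|Y-\theta_E\|^2$. By (i)–(v), $E$ contains:

- some number $m\le2d$ of copies of $v=0$, and no copy of $v=1$;
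- no second member from group 5;
- at most $2n+1$ equations from group 3;
- no more equations from groups 1 and 2 than $E_1$ does.

Form $E'$ from the group 1 and 2 equations of $E_1$, $\ m+2n-Q$ copies of $v=1$, and the group 5 and 6 equations of $E$. Then $|E'|\ge|E|-Q-1$.

Let $\theta^2$ be the point defining $E_1$, with $o$ changed to 0. It satisfies $M-J_0-Q-1\ge|E|$ equations, including all of $E'$. By adding at most $Q+1$ of these, or by deleting some, we can make $|E'|=|E|$.

Start from $\theta^2$, and set each $o_i$ or $z_i$ not constrained by $E'$ equal to its data value. The result lies in $F_{E'}$. On the $o$- and $z$-coordinates constrained by $E$, the point $\theta_E$ is $O(M^{-3})$. Each newly constrained coordinate costs at most $3\log M$, and $Q\log M=o(n)$. The remaining coordinates cost at most $Cn$. Therefore
$$\|Y-\theta_{E'}\|^2\le\|Y-\theta_E\|^2-C_1n/5+Cn .$$
Also $r(E')\le m+Cn$ and $r(E)\ge m-1$. For $C_1$ large, this gives $\mathrm{RSS}_0(E')<\mathrm{RSS}_0(E)-1$, a contradiction.

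So $\zeta_J$ contains all the variables of group 3. The unknown $s_i$ occurs in no other equation. By (5.1), the span of any such subset contains every $s$-coordinate direction. The minimum RSS over these subsets is thus a function of $\omega$ alone. This completes (b).

**Step 4: proof of (d).**

By (A3), for $2\le k\le Q$,
$$\mathrm{RSS}(J_0+1)-\mathrm{RSS}(J_0+k)\le92\delta(k-1)<\frac{k-1}Q\,n .$$
A standard point has $o=0$ and $z=0$, so $\mathrm{RSS}(J_0+1)\ge\|Y_w\|^2+2d-o(n)$. By (A6),
$$\mathrm{RSS}(J_0+1)-\mathrm{RSS}(J_0+Q+1)\ge d/4>n .$$
Thus the RSS at each of $J_0+2,\dots,J_0+Q$ lies strictly above the chord joining the values at $J_0+1$ and $J_0+Q+1$. None of these dimensions is rss-extreme. ∎

### Passing to the limit in total variation

A rule may use the exact values of the RSS, so convergence in distribution is not enough in Section 5.4. The next lemma is of a known type; see Alexandrova, Bogachev and Pilipenko [1999].

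**Lemma A.2.** *Let $\nu$ be a finite absolutely continuous measure on $\mathbb R^M$. Suppose that $\nu$-almost every point has a neighborhood on which $\Phi_\eta\to\Phi_0$ in $C^1$ and $\Phi_0$ has surjective derivative. Then $\nu\circ\Phi_\eta^{-1}\to\nu\circ\Phi_0^{-1}$ in total variation.*

*Proof.* Near such a point, append coordinate functions to $\Phi_0$ to make its derivative invertible. Append the same functions to $\Phi_\eta$. On a small ball, and for small $\eta$, the extended maps are diffeomorphisms onto their images.

For a nonnegative continuous density with compact support in that ball, the change of variables formula gives pointwise convergence of the image densities. Scheffé's lemma then gives convergence in $L^1$. Dropping the appended coordinates cannot increase total variation distance. Finally, the density of $\nu$ can be approximated in $L^1$ by finite sums of such densities. ∎
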